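\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[When to peek ahead]{When to peek ahead: weak price signals and non-exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor foresees one of two Brownian motions driving a Bachelier price and pays linear temporary price impact. Bank and Dolinsky solved her problem for exponential utility and asked what changes for other preferences. We treat smooth utilities on the real line whose risk aversion is bounded, bounded away from zero and has bounded derivatives. We work in the limit of small impact and a weak signal whose value stays of order one. A scalar nonlinear parabolic equation gives the limiting value and an asymptotically optimal strategy. Within this class, only exponential utility makes present trading independent of the information to come. Yet in the limit all investors agree on the order in which to receive two signals exactly when a concavity index ranks them. In particular, if the risk premium is nonzero, every non-exponential investor with a single peek strictly prefers using it at once to using it at any fixed later time, and no stopping rule does better in the limit.
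\end{abstract}
\maketitle

\begin{description}
\item[Mathematical Subject Classification (2020)] 91G10, 91B16, 93E20, 35K55
\item[Keywords] utility maximization, noisy price signals, temporary price impact, timing of information, duality, averaging
\end{description}

\section{Introduction}

A trader with a price forecast must decide how strongly to act on it. If forecasts are scarce, she must also decide when to obtain them. The two decisions are linked through her wealth: profits from later signals change her appetite for risk today, and today's gains and losses change what she will do with later signals.

Bank and Dolinsky \cite{BD}, building on \cite{BDR}, gave a tractable model for such questions. The investor sees part of the future of one Brownian motion driving the stock, a second one stays unpredictable, and temporary price impact as in \cite{AC} keeps profits finite. For exponential utility they found the optimal strategy explicitly and observed that it takes no account of how far the investor will see later on. They asked how this changes for other utilities, to which their method does not apply. They also raised the question of when best to peek ahead. Exponential utility removes the link through wealth from both questions.

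We answer both questions for smooth utilities with risk aversion bounded above and below, in the regime of fast trading on a weak signal. The impact coefficient is of order $\ep^2$ and the foreseen share of the price variance is of order $\ep$, so that the signal's value stays of order one. We do not solve the problem exactly for fixed $\ep$. Our estimates do, however, control the exact optimizer for small $\ep$.

We find that the investor should trade like an exponential investor whose risk tolerance solves a nonlinear diffusion equation. Future information enters through this equation, and it affects present trading for every non-exponential utility in our class. It makes some investors bolder and others more cautious. One might expect preferences over the timing of information to vary just as much, but they do not. In the limit a signal is summarized by its certainty equivalent per unit time, viewed as a function of risk tolerance. If one such function is a concave transform of another, then \emph{every} investor in the class weakly prefers the more concave signal first, whether her risk aversion rises, falls or oscillates. This condition is also necessary for unanimity. When the stock has a nonzero risk premium, it follows that a single peek should be taken immediately, even if it could be timed by a stopping rule.

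Explicit rules for trading on forecasts under price impact typically rest on quadratic or exponential criteria; see \cite{GP,BSV} and, recently, \cite{Sm}. For general utility, \cite{GR} develops existence and duality, and \cite{SS} treats liquidation without signals. The idea of replacing a constant risk tolerance by that of the value function comes from small-friction asymptotics such as \cite{MMS}. There the friction is a vanishing correction to a frictionless problem. Here the frictionless market has arbitrage, and impact shapes the limiting equation itself. Averaging over a fast factor without frictions gives an ordinary Merton problem \cite{FSZ}. The effects of flexibility and horizon on risk taking are studied in \cite{GLZ,GZ}, and \cite{GuZ} treats information as a control. To our knowledge, the limiting equation and the ordering theorem below are new.

Mathematically, we evaluate an explicit strategy by averaging and match its value with an explicit dual measure, using the elementary half of the duality in \cite{GR,BDR}. The ordering theorem comes from the commutator of two nonlinear semigroups, which is a square times a factor determined by the two signals. Studying commutation through a function of two time variables is familiar from first-order Hamilton--Jacobi equations \cite{BT}.

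Section~\ref{sec:2} sets up the model. Section~\ref{sec:3} states and discusses the results, and Section~\ref{sec:4} proves them.

\section{Problem formulation}\label{sec:2}

We use the market of \cite{BD}. Interest is zero and the stock price is
\[
S_t=S_0+\mu t+\sigma(\gamma W'_t+\bar\gamma W_t),\qquad t\in[0,T],
\]
where $W,W'$ are independent Brownian motions, $\mu\in\RR$, $\sigma>0$, $\gamma\in(0,1)$ and $\bar\gamma=\sqrt{1-\gamma^2}$. Let $\tau:[0,T]\to[0,T]$ be right-continuous and nondecreasing with $\tau(t)\ge t$. At time $t$ the investor knows $W$ on $[0,t]$ and $W'$ on $[0,\tau(t)]$. Let $\cG$ be the usual augmentation of this filtration.

The set $\cA$ of admissible turnover rates consists of the $\cG$-optional $\phi$ with $\int_0^T\phi_t^2dt<\infty$ a.s. The position is $\Phi_t=\Phi_0+\int_0^t\phi_sds$. With initial wealth $x$ and impact coefficient $\Lambda>0$, wealth marked to market is
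\begin{equation}\label{wealth}
X^\phi_t=x+\Phi_0(S_t-S_0)+\int_0^t\Big(\phi_s(S_t-S_s)-\frac\Lambda2\phi_s^2\Big)ds .
\end{equation}

Let $\cU$ be the class of smooth $U:\RR\to\RR$ with $U'>0$ whose risk tolerance $R_U:=-U'/U''$ stays in a compact subset of $(0,\infty)$ and has bounded derivatives of all orders. We normalize $U(\infty)=0$. The class contains all finite mixtures of exponential utilities, and $U$ is exponential exactly when $R_U$ is constant. For $U\in\cU$ the problem is to
\begin{equation}\label{problem}
\text{maximize }\ \E[U(X_T^\phi)]\ \text{ over }\phi\in\cA .
\end{equation}

With constant risk aversion $\alpha$, the formulas of \cite{BD} show that positions adjust at a speed of order $\sqrt\rho$, where $\rho=\alpha\sigma^2/\Lambda$. A signal reaching at least $1/\sqrt\rho$ ahead is worth an amount of order $\gamma^2\sqrt\rho$ per unit time. To let trading become fast while this amount stays of order one, we fix $\kappa>0$ and put
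\begin{equation}\label{scaling}
\Lambda=\sigma^2\ep^2,\qquad \gamma^2=\kappa\ep,\qquad \ep\downarrow0 .
\end{equation}
The horizon $\tau=\tau_\ep$ may depend on $\ep$, and all other data are fixed.

A \emph{profile} is a right-continuous nonincreasing function $w:[0,\infty)\to[0,1]$. The number $w(h)$ is the fraction of time during which the investor sees more than $\ep h$ ahead. A \emph{schedule} divides $[0,T)$ into finitely many phases $[t_{j-1},t_j)$ and assigns a profile to each. We write $w(t,\cdot)$ for the profile in force at time $t$. The family $(\tau_\ep)$ \emph{follows} the schedule if, for some $K$ and all $\ep,t,h$,
\begin{equation}\label{schedule}
\Big|\int_0^t\big(\one_{\{\tau_\ep(s)-s>\ep h\}}-w(s,h)\big)ds\Big|\le K\ep(1+h).
\end{equation}
This holds, for instance, if on each phase $\tau_\ep$ has one of the following forms, where $\delta>0$:
\[
\begin{array}{lll}
\text{no signal:}&\tau_\ep(t)=t,& w=0;\\
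\text{continual probing:}&\tau_\ep(t)=t_j\wedge(t+\ep\delta),& w=\one_{[0,\delta)};\\
\text{periodic probing:}&\tau_\ep(t)=t_j\wedge\ep\delta(\lfloor t/(\ep\delta)\rfloor+1),& w(h)=(1-h/\delta)^+;\\
\text{one long peek:}&\tau_\ep(t)=t_j,& w=1.
\end{array}
\]

\section{Main results and their financial-economic discussion}\label{sec:3}

Put $\theta:=\mu/\sigma$ and $\eta_\ep:=\sqrt\ep\,|\log\ep|$. For a profile $w$ and $r>0$ define
\begin{equation}\label{F}
f_w(r):=\frac\kappa2\int_0^\infty w(h)e^{-2h/\sqrt r}\,dh,\qquad F_w(r):=\frac{\theta^2}2r+f_w(r).
\end{equation}
For a schedule write $F(t,r):=F_{w(t,\cdot)}(r)$. Call $v(t,x)$ \emph{regular} if it is continuous, smooth on each phase, and $v(t,\cdot)\in\cU$ with bounds uniform in $t$.

\begin{Theorem}\label{thm:1}
Let $U\in\cU$, assume \eqref{scaling}, and let $(\tau_\ep)$ follow a schedule. The equation
\begin{equation}\label{PDE}
v_t+v_x\,F\Big(t,-\frac{v_x}{v_{xx}}\Big)=0,\qquad v(T,\cdot)=U,
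\end{equation}
has a unique regular solution. Put $R:=-v_x/v_{xx}$ and define $\phi^*$ in feedback form by
\begin{align}
R_t&:=R(t,X^{\phi^*}_t),\qquad \rho_t:=\frac{\sigma^2}{\Lambda R_t},\nonumber\\
\bar S_t&:=S_t+\sigma\gamma\int_0^\infty\sqrt{\rho_t}\,e^{-\sqrt{\rho_t}h}\big(W'_{(t+h)\wedge\tau_\ep(t)}-W'_t\big)dh,\nonumber\\
\phi^*_t&:=\frac1\Lambda(\bar S_t-S_t)+\sqrt{\rho_t}\Big(\frac{\mu R_t}{\sigma^2}-\Phi^*_t\Big).\label{strategy}
\end{align}
There is a constant $C$ such that, for all small $\ep$,
\begin{equation}\label{value}
v(0,x)-C\eta_\ep\le\E[U(X_T^{\phi^*})]\le\sup_{\phi\in\cA}\E[U(X_T^\phi)]\le v(0,x)+C\eta_\ep .
\end{equation}
Moreover, \eqref{problem} has a unique optimizer $\hat\phi$, and for small $\ep$
\begin{equation}\label{close}
\E\Big[\Big(\Lambda\int_0^T(\hat\phi_t-\phi^*_t)^2dt\Big)^{1/2}\Big]\le C\sqrt{\eta_\ep}.
\end{equation}
\end{Theorem}

To see whether the investor plans ahead, let her probe continually until time $s\in(0,T]$ and receive no signal afterwards. Thus $\tau^s_\ep(t):=t\vee((t+\ep\delta)\wedge s)$ for a fixed $\delta>0$. Let $\hat\phi^s$ be the exact optimizer and $R^s(x)$ the corresponding value of $R(0,x)$. Write $f:=f_w$ for $w=\one_{[0,\delta)}$. If $s<s'$ and $\ep$ is small, then $\tau_\ep^s=\tau_\ep^{s'}$ on $[0,s/2]$. For exponential utility the optimal feedback at time $t$ depends on $\tau$ only through $\tau(t)$ \cite[Theorem 3.1]{BD}, so $\hat\phi^s=\hat\phi^{s'}$ on that interval.

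\begin{Theorem}\label{thm:2}
Let $U\in\cU$ and assume \eqref{scaling}.
\begin{enumerate}[(i)]
\item The function $c(r):=f(r)-rf'(r)$ is strictly increasing and gives the initial rate of spending on impact: for every $\beta>0$,
\[
\lim_{u\downarrow0}\limsup_{\ep\downarrow0}\PP\Big(\Big|\frac1u\int_0^u\frac\Lambda2(\hat\phi^s_t)^2dt-c(R^s(x))\Big|>\beta\Big)=0 .
\]
\item If $U$ is not exponential, there are $0<s<s'\le T$ with the following property. For each $x$ outside a discrete set and all sufficiently small $\ep$, the strategies $\hat\phi^s$ and $\hat\phi^{s'}$ differ on $[0,s/2]$ with positive probability.
\item Let $\mu=0$. Then $s\mapsto R^s(x)$ is nondecreasing for every $x$ if and only if
\[
x\mapsto \frac{d}{dx}f(R_U(x))-\frac{f(R_U(x))}{R_U(x)}
\]
is nondecreasing. The same holds with ``nonincreasing'' in both places.
\end{enumerate}
\end{Theorem}

We turn to timing. For two profiles write $w\preceq\tilde w$ if
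\begin{equation}\label{order}
F_w''F_{\tilde w}'\le F_w'F_{\tilde w}''\quad\text{on }(0,\infty),
\end{equation}
and $w\prec\tilde w$ if the inequality is strict everywhere. Unless one of the two functions vanishes identically, \eqref{order} says that $F_w$ has the larger concavity index $-F''/F'$. This relation does not involve the utility.

\begin{Theorem}\label{thm:3}
Let $v(0,x)$ be the limiting value from Theorem~\ref{thm:1}.
\begin{enumerate}[(i)]
\item Suppose that a phase with profile $w$ directly follows a phase with profile $\tilde w$. Exchange the two phases, each keeping its length.

If $w\preceq\tilde w$, then $v(0,x)$ does not decrease, for any $U\in\cU$ and any $x$. If $w\prec\tilde w$, it strictly increases for every non-exponential $U\in\cU$ and every $x$. If $w\preceq\tilde w$ fails, it strictly decreases for some $U\in\cU$.
\item Fix $\Delta\in(0,T)$ and allow a single peek at time $\nu\in[0,T-\Delta]$, so that $\tau(t)=t$ for $t<\nu$ and $\tau(t)=t\vee(\nu+\Delta)$ for $t\ge\nu$. Let $V(\nu)$ be the limiting value. If $\mu\neq0$ and $U\in\cU$ is not exponential, then $V$ is strictly decreasing.
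\item For any $\mu$ and $U\in\cU$, let the peek in (ii) be taken at a stopping time $\nu\le T-\Delta$ of the natural filtration of $(W,W')$. For small $\ep$ the maximal expected utility is at most $V(0)+C\eta_\ep$, uniformly in $\nu$.
\end{enumerate}
\end{Theorem}

These results have four economic consequences.

First, $F_w(r)$ is the limiting certainty equivalent per unit time of an exponential investor with risk tolerance $r$. Every investor in $\cU$ can use the same trading rule \eqref{strategy}, and both her preferences and her future information enter only through $R$. Differentiating \eqref{PDE} gives
\begin{equation}\label{Req}
\partial_tR+R^2\Big(\partial_{xx}\big[F(t,R)\big]-\partial_x\Big[\frac{F(t,R)}R\Big]\Big)=0 .
\end{equation}
For $w=0$ this is Black's equation from the Merton problem; see \cite{KZ}. A signal makes $F$ strictly concave, because impact limits the scale on which it can be used. For example, $\mu=0$ and $w=1$ give
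\[
F_w(r)=\frac\kappa4\sqrt r=\sup_{z\ge0}\Big\{\frac32\Big(\frac{\kappa z}4\Big)^{2/3}-\frac{z^2}{2r}\Big\}.
\]
The investor then behaves as if expected profit grew like the $2/3$ power of the volatility $z$ that she accepts.

Second, the prospect of more information can push present trading either way. Take $\mu=0$ and $R_U(x)=2+\tanh(\lambda x)$. By Theorem~\ref{thm:2}, longer access to the signal raises initial trading if $\lambda>0$ is small, and lowers it if $\lambda<0$ is close to zero. For large $\lambda$ neither criterion in (iii) holds. Decreasing risk aversion alone therefore does not determine the direction.

Third, this diversity disappears when it comes to timing. If $\mu\ne0$, then $w\prec0$ for every $w\neq0$, so a signal should come before a period of ordinary investment. If $\mu=0$ and $w\ne0$, then
\[
-\frac{F_w''(r)}{F_w'(r)}=\frac3{2r}-\frac1{r^{3/2}}\,\frac{\int_0^\infty h^2w(h)e^{-2h/\sqrt r}dh}{\int_0^\infty h\,w(h)e^{-2h/\sqrt r}dh}.
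\]
Hence phases of continual probing should be arranged by increasing reach $\delta$, and periodic probing should precede continual probing of the same reach. The intuition is that the opportunity which is easier to scale should be kept until the investor knows more about her wealth, and so about her risk tolerance.

Fourth, the exponential investor is indifferent to timing in the limit. In the exact formula of \cite{BD}, the time of a peek matters only through the term $\tanh(\sqrt\rho(T-t))$, an end effect of order $\ep$ here. That paper concludes that an immediate peek is best. Since the term sits in a denominator and decreases in $t$, we read the formula as slightly favouring the latest complete peek. The preference in Theorem~\ref{thm:3} is a different effect and is of order one.

\section{Proof}\label{sec:4}

Section 4.1 fixes notation and Section 4.2 solves the limiting equation. Section 4.3 averages out the fast fluctuations of forecast and position. Section 4.4 evaluates $\phi^*$, and Section 4.5 proves the matching upper bound, which completes Theorem~\ref{thm:1}. Sections 4.6 and 4.7 prove Theorems~\ref{thm:2} and~\ref{thm:3}.

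\subsection{Simplification of the setting}

Replacing $S$ by $S/\sigma$ and $\Phi$ by $\sigma\Phi$, we may assume that $\sigma=1$, $\mu=\theta$ and $\Lambda=\ep^2$. Fix a nondegenerate compact interval $J\subset(0,\infty)$ containing the range of $R_U$, and put $I=[k_-,k_+]:=\{r^{-1/2}:r\in J\}$.

Constants $C$ do not depend on $\ep$, and $\|\cdot\|_q$ is the norm of $L^q(\PP)$. For processes or random variables, $H=O(\beta_\ep)$ means that for each $q<\infty$ we have $\sup_t\|H_t\|_q\le C_q\beta_\ep$ once $\ep$ is small enough.

Every profile is a mixture of the indicators $\one_{[0,\delta)}$, $\delta\in[0,\infty]$, for which $f_w(r)=\frac\kappa4\sqrt r(1-e^{-2\delta/\sqrt r})$. For $\delta>0$ this is a concave function of $\sqrt r$ with positive derivative. Therefore, for $w\neq0$,
\begin{equation}\label{fprop}
f_w(0+)=0,\qquad f_w'>0,\qquad f_w''<0,\qquad (f_w(r)/r)'<0 .
\end{equation}
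In particular, either $F_w'>0$ or $F_w\equiv0$.

Existence of $\hat\phi$ is standard. From \eqref{wealth},
\begin{equation}\label{coercive}
X_T^\phi\le x+\Phi_0(S_T-S_0)+\frac1\Lambda\int_0^T(S_T-S_t)^2dt-\frac\Lambda4\int_0^T\phi_t^2dt .
\end{equation}
The strategy $\phi=0$ has finite expected utility, so by Jensen's inequality a maximizing sequence is bounded in $L^2(dt\otimes\PP)$. Suitable convex combinations converge in that space. Their limit is optimal by concavity and Fatou's lemma, since $U<0$. Strict concavity of $\phi\mapsto X_T^\phi$ gives uniqueness.

\subsection{Solving the limiting equation}

Put $L:=\partial_{yy}-\partial_y$ and use the conjugate pair
\begin{equation}\label{transform}
\psi_U(y):=\sup_x\{e^yU(x)-x\},\qquad U(x)=\inf_ye^{-y}(\psi_U(y)+x).
\end{equation}
Both extrema are attained where $U'(x)=e^{-y}$. At such points
\[
\psi_U'=U/U',\qquad x=\psi_U'-\psi_U,\qquad L\psi_U=\frac{dx}{dy}=R_U(x).
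\]
Thus \eqref{transform} identifies $\cU$ with the smooth $\psi$ that have bounded derivatives of all orders $\ge1$ and for which $L\psi$ stays in a compact subset of $(0,\infty)$. It preserves pointwise order, both weak and strict. By the envelope theorem, \eqref{PDE} becomes
\begin{equation}\label{dualPDE}
\psi_t+F(t,L\psi)=0,\qquad\psi(T,\cdot)=\psi_U .
\end{equation}
We call $\psi$ regular if its conjugate is regular.

We shall use Angenent's theorem \cite[Theorem A]{An} in the following form. Let $u\not\equiv0$ be a bounded solution of $u_s=\alpha_2u_{yy}+\alpha_1u_y+\alpha_0u$ on $[0,s_0]\times\RR$. Suppose that the coefficients are smooth and bounded together with their derivatives, and that $\inf\alpha_2>0$. Then $u(s,\cdot)$ has a discrete zero set for each $s\in(0,s_0)$.

\begin{Lemma}\label{lem:flow}
Let $F=F_w$ and $\psi_0=\psi_U$. The equation $\psi_s=F(L\psi)$, $\psi(0)=\psi_0$, has a unique solution $P^F_s\psi_0$ that is regular on bounded time intervals. It satisfies $LP^F_s\psi_0\in J$ and has the following properties.
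\begin{enumerate}[(a)]
\item If $\chi$ is regular, $\chi_s\ge F(L\chi)$ and $\chi(0)\ge\psi_0$, then $\chi(s)\ge P^F_s\psi_0$. For $s>0$ the inequality is strict everywhere if one of the two assumed inequalities is.
\item If $L\psi_0$ is not constant, neither is $LP^F_s\psi_0$.
\item For $\tilde F=F_{\tilde w}$, the function $P^F_sP^{\tilde F}_t\psi_0$ is continuously differentiable in $(s,t)$. Its $t$-derivative is a bounded classical solution of the linearized equation in $(s,y)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The case $F\equiv0$ is trivial. Otherwise modify $F$ outside $J$ so that $F'$ is bounded and bounded away from zero, and consider
\[
r_s=(F'(r)r_y)_y-F'(r)r_y,\qquad r(0)=L\psi_0 .
\]
This is a uniformly parabolic Cauchy problem in divergence form with smooth bounded data. By \cite[Chapter V, Theorem 8.1]{LSU} it has a classical solution with bounded H\"older continuous derivatives. Linear Schauder estimates for the differentiated equation bound all higher derivatives on finite time intervals. The maximum principle keeps $r$ in $J$. Now $\psi(s):=\psi_0+\int_0^sF(r(u))du$ satisfies $L\psi=r$ and is the required solution.

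In (a), the difference $D=\chi-P^F\psi_0$ has at most linear growth. It satisfies $D_s\ge\alpha LD$, where $\alpha$ is an average of $F'$ over a compact set. The weak and strong maximum principles give (a), and uniqueness follows.

For (b), apply Angenent's theorem to $u=F(r)-F(r_0)$ with a constant $r_0$. This function solves $u_s=F'(r)Lu$.

For (c), the difference quotients in $t$ solve equations $D_s=\alpha LD$. Their coefficients and initial data are bounded with all derivatives, uniformly in the increment. Hence so are the quotients. They therefore converge to the unique bounded solution of the linearized equation, which depends continuously on $t$ by the same argument.
\end{proof}

Composing these flows backwards through the phases gives the unique regular solution of \eqref{dualPDE}, and so of \eqref{PDE}. The functions $L\psi$ and $R$ take values in $J$ and are Lipschitz in both variables. Also $|\log v_x(t,x)|\le C(1+|x|)$.

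\subsection{Averaging the fast variables}

For $k\in I$ put $a_t(k):=\theta/k+\xi_t(k)$, where
\[
\xi_t(k):=\frac\gamma\ep\int_t^{\tau(t)}e^{-k(s-t)/\ep}dW'_s=\frac\gamma\ep\int_t^\infty\frac k\ep e^{-k(s-t)/\ep}(W'_{s\wedge\tau(t)}-W'_t)\,ds .
\]
The second expression is defined pathwise and is smooth in $k$, so we may substitute a random $k$. Note that $\xi_T=0$. Set
\begin{gather*}
\bar a_t:=\sup_{k\in I}\big(|a_t(k)|+|\partial_ka_t(k)|\big),\qquad\Gamma:=1+\int_0^T\bar a_t^2dt,\\
A(s,t;k):=\int_s^t\Big(\frac12a_u(k)^2-F(u,k^{-2})\Big)du .
\end{gather*}

\begin{Lemma}\label{lem:gauss}
We have $\bar a=O(1)$ and $e^\Gamma=O(1)$. For $s\le t$ and $q<\infty$,
\begin{equation}\label{block}
\Big\|\sup_{k\in I}\big(|A|+|\partial_kA|\big)(s,t;k)\Big\|_q\le C_q\sqrt{\ep(t-s+\ep)} .
\end{equation}
\end{Lemma}

\begin{proof}
Since $\gamma^2=\kappa\ep$, It\^o's isometry gives, for $i,j\le2$,
\begin{equation}\label{cov}
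\big|\E[\partial_k^i\xi_t(k)\,\partial_k^j\xi_u(k)]\big|\le Ce^{-k_-|t-u|/(2\ep)} .
\end{equation}
Suprema over $k$ are handled by the inequality $\sup_Ig^2\le C\int_I(g^2+g'^2)dk$. Together with \eqref{cov}, it yields $\bar a=O(1)$.

By \eqref{cov}, the covariance operator of $\partial_k^j\xi_\cdot(k)$ on $L^2[0,T]$ has trace at most $C$ and norm at most $C\ep$. If $\lambda_n$ are its eigenvalues, then for fixed $q$ and small $\ep$,
\[
\E\exp\Big(q\int_0^T|\partial^j_k\xi_t(k)|^2dt\Big)=\prod_n(1-2q\lambda_n)^{-1/2}\le e^{2qC}.
\]
Jensen's inequality in $(j,k)$ now gives $e^\Gamma=O(1)$.

Finally,
\[
\frac12\E[a_u(k)^2]=\frac{\theta^2}{2k^2}+\frac\kappa2\int_0^\infty\one_{\{\tau(u)-u>\ep h\}}e^{-2kh}dh .
\]
So \eqref{schedule} implies $|\E\,\partial_k^jA|\le C\ep$ for $j\le2$. The centred part of $\partial_k^jA$ lies in the first two Wiener chaoses. By \eqref{cov} and Wick's formula its variance is at most $C\ep(t-s)$. All $L^q$ norms are equivalent on these chaoses, and \eqref{block} follows.
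\end{proof}

The price need not be a $\cG$-semimartingale, but it becomes one when the forecast is added. Let $\iota(u):=\inf\{t:\tau(t)\ge u\}$ be the time at which $W'_u$ is revealed, and let $\cH_u:=\sigma(W)\vee\sigma(W'_s,\,s\le u)$, suitably augmented. By a \emph{speed} we mean a continuous $\cG$-adapted process $k$ with values in $I$ and deterministic initial value. For a speed, $k_{\iota(u)}$ is $\cH_u$-measurable, because $\tau(t)<u$ for $t<\iota(u)$.

\begin{Lemma}\label{lem:semi}
For a speed $k$ with bounded derivative $\dot k$,
\begin{equation}\label{semi}
d\big(S_t+\ep a_t(k_t)\big)=\big(k_ta_t(k_t)+\ep\dot k_t\,\partial_ka_t(k_t)\big)dt+\bar\gamma\,dW_t+dN_t ,
\end{equation}
where
\[
N_t:=\gamma\int_0^{\tau(t)}e^{-k_{\iota(u)}(u-\iota(u))/\ep}\,dW'_u
\]
is a $\cG$-martingale with moments of all orders and $[N,W]=0$.
\end{Lemma}

\begin{proof}
With $G(t,s):=(k_t/\ep)e^{-k_t(s-t)/\ep}$ we have
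\[
\gamma W'_t+\ep\xi_t(k_t)=\gamma\int_t^\infty G(t,s)W'_{s\wedge\tau(t)}\,ds .
\]
For each $s$, the product rule on $[0,t\wedge s]$ gives
\[
G(t\wedge s,s)W'_{s\wedge\tau(t)}=\int_0^{t\wedge s}\partial_uG(u,s)W'_{s\wedge\tau(u)}du+\int_0^{s\wedge\tau(t)}G(\iota(u),s)\,dW'_u .
\]
Multiply by $\gamma$ and integrate over $s\in(0,\infty)$. By the stochastic Fubini theorem in $\cH$, the last term becomes $N_t$. The range $s<t$ on the left contributes $\gamma\int_0^t(k_s/\ep)W'_sds$. Rearranging,
\[
\gamma W'_t+\ep\xi_t(k_t)=N_t+\int_0^t\big(k_u\xi_u(k_u)+\ep\dot k_u\partial_k\xi_u(k_u)\big)du .
\]
This proves \eqref{semi} and shows that $N$ is $\cG$-adapted. The process $N$ is a martingale for $(\cH_{\tau(t)})$, and $\cH_{\tau(t)}$ contains both $\cG_t$ and $\sigma(W)$. Hence $N$ and $NW$ are $\cG$-martingales, which gives $[N,W]=0$. The moments are finite because the integrand of $N$ is bounded.
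\end{proof}

To any speed $k$ we associate a position $\Phi$ and a smoothed speed $\tilde k$ by
\begin{equation}\label{fast}
\ep\dot\Phi_t=p_t:=a_t(k_t)-k_t\Phi_t,\qquad \ep\dot{\tilde k}_t=k_t-\tilde k_t,\quad\tilde k_0=k_0 .
\end{equation}
Then $|\Phi_t|\le|\Phi_0|+\ep^{-1}\int_0^te^{-k_-(t-s)/\ep}\bar a_sds$. The inequalities of Minkowski, Young and Cauchy--Schwarz give
\begin{equation}\label{apriori}
\Phi=O(1),\qquad p=O(1),\qquad\int_0^T(\Phi_t^2+p_t^2)dt+\ep\sup_t\Phi_t^2\le C\Gamma .
\end{equation}
Call a process $H$ \emph{slow} if $\|H_t-H_s\|_q\le C_q\sqrt{|t-s|+\ep}$ for all $s,t$ and $q<\infty$.

\begin{Lemma}\label{lem:avg}
For a slow speed $k$ we have $k-\tilde k=O(\sqrt\ep)$ and
\begin{align}
\int_0^t\Big(\frac12a_s(k_s)^2-F(s,k_s^{-2})\Big)ds&=O(\eta_\ep),\label{avg1}\\
\int_0^tk_s\Phi_sp_s\,ds&=O(\sqrt\ep),\label{avg2}\\
\int_0^t\Big(\frac12p_s^2+\frac12k_s^2\Phi_s^2-F(s,k_s^{-2})\Big)ds&=O(\eta_\ep).\label{avg3}
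\end{align}
\end{Lemma}

\begin{proof}
The first claim follows from
\[
k_t-\tilde k_t=e^{-t/\ep}(k_t-k_0)+\frac1\ep\int_0^te^{-(t-s)/\ep}(k_t-k_s)ds .
\]

For \eqref{avg1} we refine dyadically, as in the construction of Young's integral. Let $\Sigma_j:=\sum_iA(s_i,s_{i+1};k_{s_i})$, where $s_i=it2^{-j}$. By \eqref{block}, $\Sigma_0=O(\sqrt\ep)$. Suppose that the mesh $h=t2^{-j}$ exceeds $\ep$. Then $\Sigma_{j+1}-\Sigma_j$ is a sum of $t/h$ terms
\[
A(m_i,s_{i+1};k_{m_i})-A(m_i,s_{i+1};k_{s_i}),
\]
where $m_i$ is the midpoint of $[s_i,s_{i+1}]$. By \eqref{block} and H\"older's inequality, each has $L^q$ norm at most $C_q\sqrt{\ep h}\sqrt h$. So each refinement changes the sum by $O(\sqrt\ep)$. After at most $C|\log\ep|$ refinements the mesh is at most $\ep$. The sum then differs from the integral by $O(\sqrt\ep)$, since the integrand is Lipschitz in $k$ with constant $C(1+\bar a_s^2)$.

In \eqref{avg2} we may replace $k$ by $\tilde k$, and
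\[
2\int_0^t\tilde k\Phi p\,ds=\ep\big[\tilde k\Phi^2\big]_0^t-\int_0^t(k-\tilde k)\Phi^2ds=O(\sqrt\ep).
\]
Finally, \eqref{avg3} follows from $p^2+k^2\Phi^2=a(k)^2-2k\Phi p$.
\end{proof}

\subsection{Performance of the candidate strategy}

Rule \eqref{strategy} is \eqref{fast} with $k_t=R_t^{-1/2}$ and $p=\ep\phi^*$. It is a pathwise differential equation for position and cash with a locally Lipschitz right-hand side. By \eqref{apriori} it does not explode, so it defines $\phi^*\in\cA$.

\begin{Lemma}\label{lem:lower}
For small $\ep$ we have $\E[U(X_T^{\phi^*})]\ge v(0,x)-C\eta_\ep$.
\end{Lemma}

\begin{proof}
Write $X=X^{\phi^*}$ and $\tilde a_t=a_t(\tilde k_t)$. Apply Lemma~\ref{lem:semi} to $\tilde k$ and integrate by parts in \eqref{wealth}:
\begin{align}
X_t=x&+\int_0^t\Big(\tilde k\Phi\tilde a+(k-\tilde k)\Phi\,\partial_ka(\tilde k)+p\tilde a-\frac12p^2\Big)ds+\bar\gamma\int_0^t\Phi\,dW\nonumber\\
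&+\int_{(0,t]}\Phi\,dN-\ep(\Phi_t\tilde a_t-\Phi_0\tilde a_0).\label{Xrep}
\end{align}
The integral against $N$ is an It\^o integral against $W'$ whose integrand is bounded by $\gamma|\Phi_{\iota(u)}|$. The second line is therefore $O(\sqrt\ep)$. The integrands in the first line are $O(1)$. Hence $X$ is slow, and so is $k$.

By Lemma~\ref{lem:avg}, the $ds$-integrand in \eqref{Xrep} equals, up to $O(\sqrt\ep)$,
\[
a(k)^2-\tfrac12p^2=\tfrac12a(k)^2+k\Phi p+\tfrac12k^2\Phi^2 .
\]
Using \eqref{avg1}, \eqref{avg2} and $1-\bar\gamma\le\kappa\ep$, we obtain $X-Y=O(\eta_\ep)$, where
\[
Y_t:=x+\int_0^t\Big(F(s,R_s)+\frac{\Phi_s^2}{2R_s}\Big)ds+\int_0^t\Phi_s\,dW_s .
\]

Next we bound exponential moments. By \eqref{apriori}, the $ds$-integrals in $X_T$ and $Y$ are bounded by $C\Gamma$. So are the quadratic variations of the It\^o integrals against $W$ and $W'$. As $\xi_T=0$, also $\ep|\Phi_T\tilde a_T|\le C\Gamma$. The remaining term $\ep\Phi_0\tilde a_0$ is Gaussian with bounded mean and variance. Every continuous local martingale $M$ starting at zero satisfies $\E e^{M_t}\le(\E e^{2\langle M\rangle_t})^{1/2}$. Thus Lemma~\ref{lem:gauss} gives $e^{|X_T|}=O(1)$ and $e^{|Y|}=O(1)$.

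It follows that $U'(X_T)=O(1)$ and $v_x(t,Y_t)=O(1)$. In particular,
\[
\E|U(X_T)-U(Y_T)|\le C\eta_\ep .
\]
By It\^o's formula and \eqref{PDE}, $v(t,Y_t)$ is a martingale plus the time integral of
\[
v_x(t,Y_t)\Big(F(t,R_t)-F(t,R(t,Y_t))+\frac{\Phi_t^2}2\Big(\frac1{R_t}-\frac1{R(t,Y_t)}\Big)\Big).
\]
This is $O(\eta_\ep)$, because $R_t=R(t,X_t)$ and $R$ is Lipschitz. Taking expectations completes the proof.
\end{proof}

\subsection{Duality}

We prove the upper bound for supersolutions, as this is needed in Section 4.7.

\begin{Lemma}\label{lem:upper}
Let $\psi$ be regular, with $L\psi$ Lipschitz and $J$-valued. Suppose that $\psi_t+F(t,L\psi)\le0$ and $\psi(T,\cdot)=\psi_U$, and let $v$ be the conjugate of $\psi$. For small $\ep$ there are a random variable $Z_T>0$ with $1/Z_T=O(1)$ and a process $g$ such that every $\phi\in\cA$ satisfies
\begin{equation}\label{upper}
\E[U(X_T^\phi)]\le v(0,x)+C\eta_\ep-\frac12\E\Big[Z_T\int_0^T(\ep\phi_t-g_t)^2dt\Big].
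\end{equation}
\end{Lemma}

\begin{proof}
We construct auxiliary processes $(\zeta,k,\Phi)$ that do not depend on $\phi$. Put $k^*_t:=(L\psi(t,\zeta_t))^{-1/2}$, and let $\ep\dot k=k^*-k$ with $k_0=k^*_0$. Let $\Phi$ and $p$ be given by \eqref{fast}. With the cutoff $\chi_t:=1\wedge\frac{T-t}\ep$, define
\[
g_t:=p_t-(1-\chi_t)\Big(\frac\theta{k_t}-k_t\Phi_t\Big).
\]
Then $g_T=\xi_T(k_T)=0$. By Lemma~\ref{lem:semi},
\begin{equation}\label{shadow}
d(S+\ep g)=b\,dt+\bar\gamma\,dW+dN,
\end{equation}
where
\[
b=k^2\Phi+(k^*-k)\big(\partial_ka(k)-\Phi\big)-\ep\frac d{dt}\Big[(1-\chi)\Big(\frac\theta k-k\Phi\Big)\Big].
\]
Substituting for $\ep\dot k$ and $\ep\dot\Phi$ shows that $b$ is a locally Lipschitz function of $(\zeta,k,\Phi)$ with adapted coefficients, and that
\begin{equation}\label{bbound}
|b|+|g|\le C(1+\bar a+|\Phi|).
\end{equation}
We close the system by
\[
d\zeta=\frac b{\bar\gamma}\,dW+\frac{b^2}{2\bar\gamma^2}\,dt,\qquad\zeta_0=-\log v_x(0,x).
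\]
The process $k$ stays in $I$, and \eqref{apriori} and \eqref{bbound} rule out explosion. So there is a unique strong solution.

Let $Z:=e^{-\zeta}$. Since $\int_0^Tb^2dt\le C\Gamma$, Lemma~\ref{lem:gauss} and Novikov's criterion show that $Z$ is a martingale with $Z^{\pm1}=O(1)$. Define $d\QQ/d\PP:=Z_T/Z_0$. By Girsanov's theorem, $[N,W]=0$ and the moment bounds, $S+\ep g$ is a $\QQ$-martingale. Hence
\[
\E_\QQ[S_T-S_t\,|\,\cG_t]=\ep g_t .
\]

By \eqref{transform}, $U(X_T^\phi)\le Z_T\psi_U(\zeta_T)+Z_TX_T^\phi$. If $\E_\QQ\int_0^T\phi^2dt=\infty$, then \eqref{coercive} gives $\E[U(X_T^\phi)]=-\infty$ and there is nothing to prove. Otherwise Fubini's theorem in \eqref{wealth} gives
\begin{equation}\label{budget}
\E_\QQ[X_T^\phi]=x+\ep\Phi_0\E_\QQ[g_0]+\frac12\E_\QQ\int_0^T\big(g_t^2-(\ep\phi_t-g_t)^2\big)dt .
\end{equation}
With $r^*:=(k^*)^{-2}$, It\^o's formula shows that $Z_t\psi(t,\zeta_t)$ has drift $Z(\psi_t+r^*b^2/(2\bar\gamma^2))$. Its martingale part is square integrable. Therefore
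\begin{equation}\label{dualvalue}
\E\Big[Z_T\psi_U(\zeta_T)+\frac{Z_T}2\int_0^Tg_t^2dt\Big]\le Z_0\psi(0,\zeta_0)+\E[Z_TB],
\end{equation}
where
\[
B:=\int_0^T\Big(\frac{g_t^2}2+\frac{r^*_tb_t^2}{2\bar\gamma^2}-F(t,r^*_t)\Big)dt .
\]

Since $b=O(1)$, the processes $\zeta$ and $k^*$ are slow. By Lemma~\ref{lem:avg}, $k^*-k=O(\sqrt\ep)$, so $k$ is slow too. On $[0,T-\ep]$ we thus have $g=p$ and $b=k^2\Phi+O(\sqrt\ep)$. The interval $[T-\ep,T]$ contributes $O(\ep)$ to $B$. Now \eqref{avg3} gives $B=O(\eta_\ep)$. Since $Z_0(\psi(0,\zeta_0)+x)=v(0,x)$, combining \eqref{budget} and \eqref{dualvalue} proves \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Equation \eqref{PDE} was solved in Section 4.2, and Lemmas~\ref{lem:lower} and~\ref{lem:upper} give \eqref{value}. They also give
\[
\E\Big[Z_T\int_0^T(\ep\phi_t-g_t)^2dt\Big]\le C\eta_\ep\qquad\text{for }\phi=\phi^*\text{ and }\phi=\hat\phi .
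\]
The triangle inequality, the Cauchy--Schwarz inequality and $\E[1/Z_T]\le C$ yield \eqref{close}.
\end{proof}

\subsection{Planning ahead}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
(i) By \eqref{fprop}, $c'=-rf''>0$. By \eqref{close} it suffices to treat $\phi^*$. Let $k$ be its speed, and let $(\Phi^\circ,p^\circ)$ solve \eqref{fast} with the constant speed $k_0=r^{-1/2}$, where $r=R^s(x)$. Subtracting the two equations and using that $k$ is slow, we get
\begin{equation}\label{freeze}
\|p_t-p^\circ_t\|_2\le C\sqrt{t+\ep}.
\end{equation}

On $[0,s-\ep\delta]$, and in the time scale $t/\ep$, the process $\xi(k_0)$ is stationary and Gaussian. Its covariance at lag $h$ is
\[
\varrho(h)=\kappa e^{-k_0h}\int_0^{(\delta-h)^+}e^{-2k_0z}dz ,
\]
which does not depend on $\ep$. The stationary version of $k_0\Phi^\circ$ therefore has mean $\theta\sqrt r$ and variance
\[
k_0\int_0^\infty e^{-k_0h}\varrho(h)dh=\kappa k_0\int_0^\delta he^{-2k_0h}dh=2rf'(r).
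\]
For fixed $u<s$, the ergodic theorem and \eqref{avg3} give, in $L^1$,
\[
\frac1{2u}\int_0^u(p^\circ_t)^2dt\longrightarrow F_w(r)-\frac{\theta^2r}2-rf'(r)=c(r).
\]
Together with \eqref{freeze}, this proves (i).

(ii) Let $v^s$ be the conjugate of $P^{F_w}_sP^{F_0}_{T-s}\psi_U$ for $s\in[0,T]$, where $F_0(r)=\theta^2r/2$. Its risk tolerance is $R^s$. Suppose that $R^s$ is the same function for all $s>0$. Since $v^s(\infty)=0$, the functions $v^s$ are then multiples of one another and, by continuity, of $v^0$. Differentiating at $s=0$ gives $v^0_xf(R^0)=\lambda v^0$ for a constant $\lambda$. Differentiating in $x$ gives
\[
f'(R^0)R^0_x=\frac{f(R^0)}{R^0}+\lambda .
\]
A nonconstant $J$-valued solution of this autonomous equation on $\RR$ would be strictly monotone. Its limits at $\pm\infty$ would be two distinct zeros of $f(r)/r+\lambda$, which contradicts \eqref{fprop}. So $R^0$ is constant, and $U$ is exponential by Lemma~\ref{lem:flow}(b).

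For non-exponential $U$ we thus find $0<s<s'$ with $R^s\not\equiv R^{s'}$. On $[0,s]$ both risk tolerances solve \eqref{Req} with the same $F_w$, and both can be continued to $t<0$. Their difference solves a linear equation to which Angenent's theorem applies after time reversal. Hence $R^s(x)\neq R^{s'}(x)$ outside a discrete set. For such $x$, part (i) with a small $u\le s/2$ shows that the two strategies incur different costs on $[0,u]$ with positive probability, once $\ep$ is small.

(iii) For $\mu=0$ the flow $P^{F_0}$ is the identity. By \eqref{Req},
\[
\partial_sR^s=(R^s)^2\,\partial_x\Big(\partial_x\big[f(R^s)\big]-\frac{f(R^s)}{R^s}\Big),\qquad R^0=R_U .
\]
Evaluating at $s=0$ shows that the condition is necessary. The bounded function $\partial_sR^s$ solves the linearized equation, which has bounded coefficients. By the maximum principle it keeps its initial sign, so the condition is also sufficient.
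\end{proof}

\subsection{The order of signals}

\begin{Lemma}\label{lem:comm}
Let $F=F_w$ and $\tilde F=F_{\tilde w}$ satisfy \eqref{order} on $J$, and put $\Psi(s,t):=P^F_sP^{\tilde F}_t\psi_U$. Then
\begin{equation}\label{comm}
\Psi_t\ge\tilde F(L\Psi)\qquad\text{and}\qquad P^F_sP^{\tilde F}_t\psi_U\ge P^{\tilde F}_tP^F_s\psi_U .
\end{equation}
If \eqref{order} is strict on $J$ and $U$ is not exponential, both inequalities are strict everywhere for $s,t>0$.
\end{Lemma}

\begin{proof}
Put $r:=L\Psi$ and $D:=\Psi_t-\tilde F(r)$. The function $D$ is bounded and vanishes at $s=0$. We have $r_s=L[F(r)]$ and, by Lemma~\ref{lem:flow}(c), $\partial_s\Psi_t=F'(r)L\Psi_t$. Hence
\[
D_s=F'(r)LD+F'(r)L[\tilde F(r)]-\tilde F'(r)L[F(r)] .
\]
Now $L[F(r)]=F'(r)Lr+F''(r)r_y^2$, and likewise for $\tilde F$. The terms containing $Lr$ cancel, leaving
\[
D_s=F'(r)LD+\big(F'\tilde F''-F''\tilde F'\big)(r)\;r_y^2 .
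\]
The source is nonnegative by \eqref{order}, so $D\ge0$ by the maximum principle.

In the strict case $F'>0$, and by Lemma~\ref{lem:flow}(b) the source does not vanish identically for any $s$. The strong maximum principle then gives $D>0$ for $s>0$.

Thus $t\mapsto\Psi(s,t)$ is a supersolution of the $\tilde F$-equation that starts from $P_s^F\psi_U$. Lemma~\ref{lem:flow}(a) gives the second inequality and its strict version.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
(i) The limiting value function at the end of the two phases belongs to $\cU$ and has risk tolerance in $J$. By Lemma~\ref{lem:flow}(b), it is non-exponential if $U$ is. Apply Lemma~\ref{lem:comm} with this function in place of $U$, noting that the outer flow corresponds to the earlier phase. By Lemma~\ref{lem:flow}(a), the preceding phases preserve the resulting weak or strict inequality. So does \eqref{transform}.

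If \eqref{order} fails at some point, the reverse inequality holds strictly on a compact interval $J$ around it. Choose a non-exponential $U\in\cU$ with $R_U\in J$, and apply the strict case with the two profiles interchanged.

(ii) For $\mu\neq0$ we have $F_0'>0$, $F_0''=0$ and $F_1''<0$, so $1\prec0$. Advancing the peek from $\nu'$ to $\nu<\nu'$ exchanges it with a phase of length $\nu'-\nu$ without signal. The claim follows from (i).

(iii) Put
\[
\psi(t,\cdot):=\begin{cases}
P^{F_1}_\Delta P^{F_0}_{T-\Delta-t}\,\psi_U,& t\le\nu,\\[2pt]
P^{F_1}_{\nu+\Delta-t}P^{F_0}_{T-\Delta-\nu}\,\psi_U,&\nu\le t\le\nu+\Delta,\\[2pt]
P^{F_0}_{T-t}\,\psi_U,& t\ge\nu+\Delta .
\end{cases}
\]
This function is adapted and continuous. The bounds required in Lemma~\ref{lem:upper} hold uniformly in $\nu$, and the conjugate of $\psi$ at $(0,x)$ is $V(0)$. Let $F(t,\cdot)=F_1$ on $[\nu,\nu+\Delta)$ and $F(t,\cdot)=F_0$ otherwise. Then $\psi_t+F(t,L\psi)\le0$. After $\nu$ this holds with equality. Before $\nu$ it is the first inequality in \eqref{comm}, since $1\preceq0$ for every $\mu$.

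It remains to check that Section 4.3 applies to the random horizon. The process $\xi$ vanishes outside $[\nu,\nu+\Delta)$ and involves only the increments of $W'$ after $\nu$. By the strong Markov property, its law given the history up to $\nu$ is the one for a deterministic peek at that time. For deterministic peeks \eqref{schedule} holds with $K=1$. So Lemma~\ref{lem:gauss} holds with constants independent of $\nu$. The same is then true of \eqref{apriori} and Lemma~\ref{lem:avg}, which rely on nothing else.

The strong Markov property also shows that $W$ is still a $\cG$-Brownian motion. Each $\tau(t)$ is an $\cH$-stopping time with $\cG_t\subset\cH_{\tau(t)}$. Moreover, $\iota(u)=\nu$ on $(\nu,\nu+\Delta]$ and $\iota(u)=u$ elsewhere, so the integrand of $N$ is $\cH$-predictable. Hence Lemma~\ref{lem:semi} holds by optional sampling. The proof of Lemma~\ref{lem:upper} now applies, with It\^o's formula used separately on the three time intervals, and gives the bound $V(0)+C\eta_\ep$.
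\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} R. Almgren and N. Chriss. Optimal execution of portfolio transactions. \emph{J. Risk} 3 (2001), 5--39.

\bibitem{An} S. Angenent. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390 (1988), 79--96.

\bibitem{BD} P. Bank and Y. Dolinsky. Optimal investment with a noisy signal of future stock prices. arXiv:2302.10485, 2023.

\bibitem{BDR} P. Bank, Y. Dolinsky and M. R\'asonyi. What if we knew what the future brings? Optimal investment for a frontrunner with price impact. \emph{Appl. Math. Optim.} 86 (2022); arXiv:2108.04291.

\bibitem{BSV} P. Bank, H. M. Soner and M. Vo\ss. Hedging with temporary price impact. \emph{Math. Financ. Econ.} 11 (2017), 215--239.

\bibitem{BT} G. Barles and A. Tourin. Commutation properties of semigroups for first-order Hamilton--Jacobi equations and application to multi-time equations. \emph{Indiana Univ. Math. J.} 50 (2001), 1523--1544.

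\bibitem{FSZ} J.-P. Fouque, R. Sircar and T. Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. \emph{Math. Finance} 27 (2017), 704--745.

\bibitem{GP} N. G\^arleanu and L. H. Pedersen. Dynamic portfolio choice with frictions. \emph{J. Econom. Theory} 165 (2016), 487--516.

\bibitem{GLZ} C. Gollier, J. Lindsey and R. Zeckhauser. Investment flexibility and the acceptance of risk. \emph{J. Econom. Theory} 76 (1997), 219--241.

\bibitem{GZ} C. Gollier and R. Zeckhauser. Horizon length and portfolio risk. \emph{J. Risk Uncertainty} 24 (2002), 195--212.

\bibitem{GuZ} Z. Gu and J. Zhang. On information controls. arXiv:2602.07318, 2026.

\bibitem{GR} P. Guasoni and M. R\'asonyi. Hedging, arbitrage and optimality with superlinear frictions. \emph{Ann. Appl. Probab.} 25 (2015), 2066--2095.

\bibitem{KZ} S. K\"allblad and T. Zariphopoulou. On the Black's equation for the risk tolerance function. Preprint, 2017.

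\bibitem{LSU} O. A. Lady\v{z}enskaja, V. A. Solonnikov and N. N. Ural'ceva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{MMS} L. Moreau, J. Muhle-Karbe and H. M. Soner. Trading with small price impact. \emph{Math. Finance} 27 (2017), 350--400.

\bibitem{SS} A. Schied and T. Sch\"oneborn. Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets. \emph{Finance Stoch.} 13 (2009), 181--204.

\bibitem{Sm} M. Smerlak. Optimal trading filters and the value of predictive signals. arXiv:2610.24558, 2026.

\end{thebibliography}

\end{document}
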